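\documentclass[a4paper,oneside,10pt]{article}

\usepackage[english]{babel}
\usepackage{amsfonts,amsthm,amssymb,amsmath}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\ind}{\mathbf{1}}
\renewcommand{\r}{\rho}
\newcommand{\al}{\alpha}
\newcommand{\eps}{\varepsilon}

\newtheorem{theo}{Theorem}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}

\begin{document}

\begin{center}
\begin{LARGE}
The Limit Laws of the Curie-Weiss Model\medskip

of Self-Organized Criticality\medskip

Built on a Symmetric Probability
\end{LARGE}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\begin{abstract}
\noindent Let $\r$ be a symmetric probability measure on $\R$ other than the Dirac mass at $0$, and let $S_n$ be the magnetization of the Curie-Weiss model of self-organized criticality built on $\r$. With no integrability assumption, we find all the non-degenerate limit laws of $S_n/b_n$. Up to a dilation, they are the densities proportional to $\exp(-|s|^\al)$, $2\leq\al\leq4$, and a family of tilted stable laws of index $0<\al<2$. The self-normalized magnetization has a non-degenerate scaling limit if and only if the tail of $\r$ varies regularly with an index in $]-4,0]$ or its truncated fourth moment varies slowly. For $S_n$ itself, such a condition is not necessary: we exhibit measures $\r$ of infinite variance for which $S_n/n^{3/4}$ has the same limit as in the critical Ising Curie-Weiss model. Their moments are finite below the order $4/3$, and we prove that no such example has a finite moment of order $4/3$.
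\end{abstract}

\section{Introduction}

Given a symmetric probability measure $\r\neq\delta_0$ on $\R$, let $X,X_1,X_2,\dots$ be independent with law $\r$ under $\P$, and set
\[S_n=X_1+\dots+X_n\,,\qquad T_n=X_1^2+\dots+X_n^2\,,\qquad W_n=S_n/\sqrt{T_n}\,,\]
with $W_n=0$ if $T_n=0$. The Curie-Weiss model of self-organized criticality of Cerf and Gorny~\cite{CG} is the probability measure
\[d\mu_n=\frac{R(S_n,T_n)}{Z_n}\,d\P\,,\qquad R(s,\tau)=\exp\left(\frac{s^2}{2\tau}\right)\ind_{\{\tau>0\}}\,,\]
where $Z_n$ is the normalizing constant. Here $S_n$ is the magnetization and $T_n/n$ plays the role of the temperature. Our purpose is to find all the scaling limits of the magnetization, assuming nothing on $\r$ except its symmetry.

For $0\leq\al<4$, we write $\r\in\Dc_\al$ if $\P(|X|>x)$ is regularly varying at infinity with index $-\al$. We write $\r\in\Dc_4$ if $\E[X^4;|X|\leq x]$ is slowly varying. For $2\leq \al\leq 4$, we set
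\[d\nu_\al(s)=\frac{\exp(-|s|^\al)}{2\,\Gamma(1+1/\al)}\,ds\,.\]
For $0<\al<2$, let $Y$ be the symmetric stable process with L\'evy measure $\frac\al2|z|^{-1-\al}dz$ and let $V$ be its quadratic variation. We shall see that $R(Y_1,V_1)$ is integrable. We denote by $\widehat\nu_\al$ the law of $(Y_1,V_1)$ under the probability whose density is proportional to $R(Y_1,V_1)$, and by $\nu_\al$ its first marginal.

\begin{theo}\label{direct}
Let $0<\al\leq4$ and let $\r\neq\delta_0$ be a symmetric probability in $\Dc_\al$. There exists a sequence $(b_n)$, regularly varying with index $\max(1/\al,1-1/\al)$, such that the law of $S_n/b_n$ under $\mu_n$ converges to $\nu_\al$.

If $\al\geq2$, there exists $(c_n)$ such that $T_n/c_n\to1$ in $\mu_n$-probability and $b_n/\sqrt{c_n}\to+\infty$. If $\al<2$, the law of $(S_n/b_n,T_n/b_n^2)$ converges to $\widehat\nu_\al$.
\end{theo}

Our main result is the converse. Normalizing sequences are always positive and, unless we say otherwise, convergences take place under $\mu_n$.

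\begin{theo}\label{converse}
Let $\r\neq\delta_0$ be any symmetric probability measure on $\R$.

{\rm(a)} There exists $(d_n)$ such that $W_n/d_n$ converges in law to a limit other than $\delta_0$ if and only if $\r\in\Dc_\al$ for some $\al\in[0,4]$.

{\rm(b)} Suppose that $S_n/b_n$ converges in law to $\nu\neq\delta_0$ for some $(b_n)$. Then $\nu$ is a dilate of $\nu_\al$ for a unique $\al\in\,]0,4]$. Moreover $\r\in\Dc_\al$ in each of the following three cases: $\al<2$; $\r$ has a finite variance; $T_n/c_n$ converges in law to a limit other than $\delta_0$ for some $(c_n)$.
\end{theo}

In contrast with sums of independent variables, the last assertion does require an additional hypothesis. This is already so for the usual critical scale $n^{3/4}$, where the exact threshold is the moment of order $4/3$.

\begin{theo}\label{gap}
{\rm(a)} If $\r$ is symmetric, $\E|X|^{4/3}<+\infty$ and $\E X^4=+\infty$, then $S_n/n^{3/4}\to0$ in probability.

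{\rm(b)} Let $p_1>p_2>\cdots$ be positive numbers with sum $1$ such that $p_{j+1}/p_j\to0$, and let
\[\r=\sum_{j\geq1}\frac{p_j}{2}\,\big(\delta_{z_j}+\delta_{-z_j}\big)\,,\qquad z_j=p_j^{-3/4}\,.\]
Then $\E|X|^r$ is finite if and only if $r<4/3$, and $S_n/n^{3/4}$ converges in law to the density proportional to $\exp(-s^4/12)$.
\end{theo}

In this example the system is a critical Ising Curie-Weiss model made of about $np_j$ spins of size $z_j$, with no larger spin. As $n$ grows, the level $j$ increases and the temperature, which is close to $p_j^{-1/2}$, jumps by larger and larger factors. The magnetization does not see these jumps, because $z_j(np_j)^{3/4}=n^{3/4}$. We do not describe all the measures of infinite variance for which $S_n$ alone is attracted by some $\nu_\al$ with $\al\geq2$.

The limit theorems that we know of in the literature on $\mu_n$ all lead to the law $\nu_4$. Cerf and Gorny~\cite{CG} proved that $S_n/n^{3/4}$ converges to the density proportional to
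\[\exp\left(-\frac{\E X^4}{12\,(\E X^2)^4}\,s^4\right)\]
when $\r$ has an even density satisfying some integrability conditions. This is the behaviour of the critical Curie-Weiss model~\cite{EN}. Gorny~\cite{G} replaced the density by a Cram\'er condition, and Gorny and Varadhan~\cite{GV} treated the symmetric measures with a finite fifth moment. Forien~\cite{F} obtained other limits by restricting the range of the interaction, with Gaussian spins. Under $\P$, the analogue of theorem~\ref{converse}~(a) is the conjecture of Logan, Mallows, Rice and Shepp~\cite{LMRS}, proved by Gin\'e, G\"otze and Mason~\cite{GGM} for the Gaussian limit and by Chistyakov and G\"otze~\cite{CGo} in general. Under $\P$, the classes $\Dc_\al$ with $2\leq\al\leq4$ all give the same limit; the interaction separates them.

Our starting point is the lower bound of Cerf and Gorny~\cite{CGent} on the relative entropy with respect to a symmetric probability,
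\[H(\mu|\r)\geq\frac{\left(\int z\,d\mu(z)\right)^2}{2\int z^2\,d\mu(z)}\,,\]
which needs no moment of $\r$. It comes from the inequality $\E\exp(hX-h^2X^2/2)<1$ for $h\neq0$. We turn $h$ into a random field and we relate the fluctuations to the deficit in this inequality as $h\to0$. The field is a variant of the Hubbard-Stratonovich transformation used in~\cite{GV}, and of the method of mixtures~\cite{PKL}. The main difficulty is that $\mu_n$ may live on events of vanishing $\P$-probability, as it does in theorem~\ref{gap}. We avoid them by working first along the records of the sequence $(Z_n)$, an idea close to that of P\'olya peaks (see~\cite{BGT}). The field is studied in section~2 and the theorems are proved in the next three sections.

\section{An auxiliary field}

Throughout the paper, $\r\neq\delta_0$ is symmetric. The letters $c,C$ denote positive constants which may depend on $\r$ and change from line to line. We write $R_n=R(S_n,T_n)$, $\overline F(x)=\P(|X|>x)$, and $\mu_n[\,\cdot\,]$ for the expectation under $\mu_n$. For Karamata's theorem and Potter's bounds we refer to~\cite{BGT}. Let
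\[g(u)=\cosh(u)\,e^{-u^2/2}\,,\qquad k(u)=1-g(u)\,.\]
We have
\[k'(u)=(u-\tanh u)\,g(u)=u^3g(u)\int_0^1\left(\frac{\tanh(ru)}{u}\right)^2dr\,.\]
Thus, on $]0,+\infty[$, the function $k$ increases, $k'(u)/u^3$ decreases, and $k(u)/u^4$ decreases strictly from $1/12$. Up to constant factors, $k(u)$ is comparable to $u^4\wedge1$ and $-\ln g(u)$ to $u^4\wedge u^2$. We define the even functions
\begin{gather*}
\varphi(h)=\E\,g(hX)=\E\,e^{hX-h^2X^2/2}\,,\qquad \psi(h)=1-\varphi(h)\,,\\
v(h)=\E[X^2g(hX)]\,,\qquad\omega(h)=\E[(hX)^2\wedge1]\,.
\end{gather*}
The deficit $\psi$ is continuous and strictly increasing on $[0,+\infty[$, it vanishes at $0$, and
\begin{equation}\label{doubling}
\forall\lambda\geq1\qquad\psi(h)\leq\psi(\lambda h)\leq\lambda^4\psi(h)\,.
\end{equation}
By separating the cases $|hX|\leq1$ and $|hX|>1$, we get, for $0<h\leq h'$,
\begin{equation}\label{elem}
\begin{gathered}
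\E[(hX)^4g(hX)]\leq C\psi(h)\,,\qquad 0\leq h^2\big(v(h)-v(h')\big)\leq C\psi(h')\,,\\
\omega(h)\leq C\big(h^2v(h)+\psi(h)\big)\,.
\end{gathered}
\end{equation}

We add to the model $\mu_n$ a standard Gaussian variable $G$, independent of the spins, and we define the field
\[\Theta_n=\frac{S_n}{T_n}+\frac{G}{\sqrt{T_n}}\,.\]
Let $\P_h$ be the probability under which the spins are independent with law $\varphi(h)^{-1}e^{hz-h^2z^2/2}d\r(z)$. For any nonnegative function $\Phi$ of the field and of the $n$ spins, we have
\begin{equation}\label{HS}
\begin{aligned}
\sqrt{2\pi}\,Z_n\,\mu_n[\Phi(\Theta_n,\cdot)]&=\int_\R\E\Big[\Phi(h,\cdot)\sqrt{T_n}\,e^{hS_n-h^2T_n/2}\Big]dh\\
&=\int_\R\varphi(h)^n\,\E_h\Big[\Phi(h,\cdot)\sqrt{T_n}\Big]dh\,.
\end{aligned}
\end{equation}
If $\Phi$ does not depend on the signs of the spins, then the symmetry of $\r$ allows us to replace $e^{hS_n-h^2T_n/2}$ by $\prod_ig(hX_i)$. In particular $\Theta_n$ has the density $f_n/(\sqrt{2\pi}Z_n)$, where
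\[f_n(h)=\varphi(h)^n\,\E_h\sqrt{T_n}=\E\Big[\sqrt{T_n}\prod_{i=1}^ng(hX_i)\Big]\,.\]
The sequence $\E_h\sqrt{T_n}$ is nondecreasing, while $n^{-1}\E_h\sqrt{T_n}=\E_h[X_1^2/\sqrt{T_n};X_1\neq0]$ is nonincreasing. Hence, for $m\leq n$,
\begin{gather}
\varphi^{n-m}f_m\leq f_n\leq\frac nm\,\varphi^{n-m}f_m\,,\label{compf}\\
\mu_m\big[\varphi(\Theta_m)^{n-m}\big]\leq \frac{Z_n}{Z_m}\leq\frac nm\,.\label{compZ}
\end{gather}
Since $Z_n\geq\P(X\neq0)$, inequality~\eqref{compf} with $m=1$ gives $\mu_n(|\Theta_n|>\eps)\leq Cn\varphi(\eps)^{n-1}$. Together with~\eqref{compZ}, this shows that
\begin{equation}\label{small}
\Theta_n\to0\ \text{ in probability}\,,\qquad Z_{n+1}/Z_n\to1\,.
\end{equation}
The choice $m=\lceil n/2\rceil$ gives, for $n\geq2$ and $K>0$,
\begin{equation}\label{tail}
\mu_n\big(n\psi(\Theta_n)>K\big)\leq2\,e^{-K/3}\,\frac{Z_{\lceil n/2\rceil}}{Z_n}\,.
\end{equation}
We also need a bound near the origin: for all $\eps,\eta>0$,
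\begin{equation}\label{origin}
\int_{-\eps}^{\eps}f_n(h)\,dh\leq C\eps\sqrt{nv(\eta)}+Cn\psi(\eta)\,.
\end{equation}
To prove it, we write
\[\sqrt{T_n}\leq\Big(\sum_iX_i^2\ind_{\{\eta|X_i|\leq1\}}\Big)^{1/2}+\sum_i|X_i|\ind_{\{\eta|X_i|>1\}}\,.\]
The first term has expectation at most $C\sqrt{nv(\eta)}$. For the second one, we use $|X_i|\int_\R g(hX_i)\,dh=\int_\R g$ and $\overline F(1/\eta)\leq C\psi(\eta)$.

In the next two statements, $n$ goes to infinity along some sequence of integers, and $m$ is an integer which depends on $n$.

\begin{lem}\label{local}
Let $\eta_n>0$, $v_n=v(\eta_n)$ and $w_n=\eta_n\sqrt{nv_n}$. Suppose that $n\psi(\eta_n)$ is bounded and that $w_n\to+\infty$. Along a subsequence, $n\psi(\eta_nu)$ converges locally uniformly on $\R\setminus\{0\}$ to an even continuous function $\Psi(u)=O(1+u^4)$, which is nondecreasing on $]0,+\infty[$. Along this subsequence, if $m/n\to t\in\,]0,+\infty[$, then
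\begin{equation}\label{loc}
\forall L>0\qquad\frac1{w_n}\int_{-L\eta_n}^{L\eta_n}f_m(h)\,dh\longrightarrow\sqrt t\int_{-L}^Le^{-t\Psi(u)}\,du\,,
\end{equation}
so that $\liminf Z_m/w_n>0$. If in addition $\Theta_m/\eta_n$ is tight, then $I(t)=\int_\R e^{-t\Psi}$ is finite and, with $d\pi_t=I(t)^{-1}e^{-t\Psi(u)}du$, we have under $\mu_m$
\begin{equation}\label{glob}
\begin{gathered}
\frac{\sqrt{2\pi}\,Z_m}{w_n}\to\sqrt t\,I(t)\,,\qquad\frac{T_m}{mv_n}\to1\ \text{ in probability}\,,\\
\text{each of }\quad\frac{\Theta_m}{\eta_n}\,,\quad\frac{S_m}{mv_n\eta_n}\,,\quad\frac{W_m}{\sqrt t\,w_n}\quad\text{ converges in law to }\pi_t\,.
\end{gathered}
\end{equation}
\end{lem}

{\bf Proof.} The existence and the properties of $\Psi$ follow from Helly's theorem and~\eqref{doubling}. Let $h=\eta_nu$, with $u$ in a compact subset of $\R\setminus\{0\}$. Uniformly in $u$, we have $\varphi(h)^m\to e^{-t\Psi(u)}$ and, by~\eqref{elem},
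\[\E_h\frac{T_m}{mv_n}=\frac{v(h)}{\varphi(h)v_n}\to1\,,\qquad\mathrm{Var}_h\frac{T_m}{mv_n}\leq\frac{Cm\psi(h)}{\varphi(h)\,h^4m^2v_n^2}=O(w_n^{-4})\,.\]
Thus $T_m/(mv_n)\to1$ in $\mathrm L^2(\P_h)$ and $\eta_nf_m(\eta_nu)/w_n\to\sqrt t\,e^{-t\Psi(u)}$. By~\eqref{origin}, the interval $|h|\leq\delta\eta_n$ contributes at most $C\delta\sqrt t+o(1)$ to the left side of~\eqref{loc}. This proves~\eqref{loc}.

If $\Theta_m/\eta_n$ is tight, then~\eqref{loc} shows that $Z_m/w_n$ is bounded. Letting $L\to+\infty$, we obtain that $I(t)$ is finite, as well as the limits of $Z_m/w_n$ and $\Theta_m/\eta_n$. Given $\Theta_m=h$, the spins have the density $\sqrt{T_m}/\E_h\sqrt{T_m}$ with respect to $\P_h$. For $h$ as above, this density tends to $1$ in $\mathrm L^1(\P_h)$, hence $T_m/(mv_n)\to1$ under $\mu_m$. The last two limits follow from $W_m=\Theta_m\sqrt{T_m}-G$ and $w_n\to+\infty$.\qed

We say that $n$ is a \emph{record} if $Z_n\geq Z_m$ for all $m\leq n$. By~\eqref{tail}, the variables $n\psi(\Theta_n)$ are tight along the records.

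\begin{prop}\label{regular}
Suppose that, along some sequence, $Z_n\to+\infty$ and $n\psi(\Theta_n)$ is tight. Let $\eta_n$ be the median of $|\Theta_n|$. Then lemma~\ref{local} applies, and~\eqref{glob} holds whenever $m\geq n$ and $m/n\to t<+\infty$. If the sequence consists of records, then~\eqref{glob} also holds whenever $m\leq n$ and $m/n\to t>0$.
\end{prop}

{\bf Proof.} The number $n\psi(\eta_n)$ is the median of $n\psi(\Theta_n)$, so it is bounded. Inequality~\eqref{origin} with $\eps=\eta=\eta_n$ gives $Z_n=O(w_n+1)$. Hence $w_n\to+\infty$ and the lemma applies. By~\eqref{loc}, the ratio $Z_n/Z_m$ is bounded when $m/n\to t\in\,]0,+\infty[$, and $e^{-\Psi}$ is integrable. Thus $\Psi$ tends to infinity at infinity, and $\Theta_m/\eta_n$ is tight as soon as $n\psi(\Theta_m)$ is. If $m\geq n$, this is the case because, by~\eqref{compf}, the density of $\Theta_m$ is at most $mZ_n/(nZ_m)$ times that of $\Theta_n$. If $m\leq n$ and $n$ is a record, we apply~\eqref{tail} to $m$ and we use $Z_{\lceil m/2\rceil}\leq Z_n$.\qed

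\begin{prop}\label{bounded}
The sequence $(Z_n)$ is bounded if and only if $\omega\leq C\psi$ for some $C$. In this case, for all $n\geq10$ and $x>0$,
\begin{equation}\label{UI}
\E\big[|W_n|R_n\big]\leq C\,,\qquad\E\big[|W_n|R_n\,;\,|S_n|>x\big]\leq Cn\,\omega(1/x)\,.
\end{equation}
In particular $(R_n)$ is then uniformly integrable under $\P$.
\end{prop}

{\bf Proof.} If $\omega/\psi$ is unbounded, it tends to infinity along a sequence $h_j\downarrow0$. We take $n=\lceil1/\psi(h_j)\rceil$ and $\eta_n=h_j$. Then $w_n\to+\infty$ by~\eqref{elem}, and $Z_n\to+\infty$ by lemma~\ref{local}.

Suppose now that $\omega\leq C\psi$. It is enough to prove~\eqref{UI}, since $R_n\leq\sqrt e+|W_n|R_n$. We have $\Theta_n\sqrt{T_n}=W_n+G$. By Jensen's inequality and~\eqref{HS}, for any event $A$ depending on the $n$ spins,
\begin{equation}\label{JA}
\E\big[|W_n|R_n\,;A\big]\leq\int_\R\E\Big[h^2T_n\,e^{hS_n-h^2T_n/2}\,;A\Big]\frac{dh}{|h|}\,.
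\end{equation}
The integrand is at most $n|h|v(h)\varphi(h)^{n-1}$. For $h>0$, we set
\[\Omega(h)=\int_0^hr\,v(r)\,dr=\E\int_0^{h|X|}u\,g(u)\,du\leq C\omega(h)\,.\]
Then $\varphi^{n-1}\leq e^{-cn\Omega}$, and the integral in~\eqref{JA} is at most $2\int_0^\infty n\Omega'e^{-cn\Omega}\leq C$.

We take next $A=\{|S_n|>x\}$. The interval $|h|\leq1/x$ contributes at most $2n\Omega(1/x)$. For $|h|>1/x$, we bound $\ind_A$ by $(hS_n)^4/(hx)^4$. By symmetry,
\[\Big|\E\big[(hX)^j\,e^{hX-h^2X^2/2}\big]\Big|\leq C\omega(h)\qquad\text{for }1\leq j\leq6\,.\]
We expand $T_nS_n^4$ and we sort the terms by the number $r$ of distinct spins that they contain:
\[\E\Big[h^2T_n(hS_n)^4e^{hS_n-h^2T_n/2}\Big]\leq C\sum_{r=1}^5(n\omega(h))^r\varphi(h)^{n-r}\leq Cn\,\omega(h)\,,\]
because $\varphi^{n-5}\leq e^{-cn\omega}$. Finally $\omega(h)\leq(hx)^2\omega(1/x)$ for $|h|>1/x$, and the integral of $(hx)^{-2}\,dh/|h|$ over this region is equal to $1$.\qed

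\section{Proof of theorem~\ref{direct}}

We begin by expressing the classes $\Dc_\al$ in terms of the deficit.

\begin{prop}\label{tauber}
Let $0<\al\leq4$. Then $\r\in\Dc_\al$ if and only if $\psi$ is regularly varying at $0$ with index $\al$. In this case, if $\al<4$, the ratio $\psi(1/x)/\overline F(x)$ has a finite positive limit as $x\to+\infty$.
\end{prop}

{\bf Proof.} The function $M(s)=\int_0^\infty k'(u)u^{-s}du$ is holomorphic for $\mathrm{Re}\,s<4$. We claim that it does not vanish. This is clear for real $s$. For $\mathrm{Re}\,s<0$, we integrate by parts and we expand the hyperbolic cosine:
\[M(s)=2^{-s/2}\,\Gamma\Big(1-\frac s2\Big)\,y_s(1)\,,\qquad y_s(x)=\sum_{j\geq0}\frac{x^{2j}}{(2j)!}\prod_{i=0}^{j-1}(2i-s)\,.\]
This identity extends analytically to $\mathrm{Re}\,s<4$, $s\neq2$. Moreover
\[\big(e^{-x^2/2}y_s'\big)'=-s\,e^{-x^2/2}y_s\,,\qquad y_s(0)=1\,,\qquad y_s'(0)=0\,.\]
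If $y_s(1)=0$, then $s\int_0^1|y_s|^2e^{-x^2/2}dx=\int_0^1|y_s'|^2e^{-x^2/2}dx$, so that $s$ is real. The claim follows.

Suppose that $\al<4$. We have
\begin{equation}\label{mellin}
\psi(1/x)=\int_0^\infty k'(u)\,\overline F(ux)\,du\,.
\end{equation}
We fix $\beta\in\,]\al,4[$. By Potter's bounds, a bounded nonincreasing function $U$ which is regularly varying with index $-\al$ satisfies $U(ux)\leq C(1+u^{-\beta})U(x)$ for $u>0$ and $x\geq1$. If $\r\in\Dc_\al$, dominated convergence therefore yields $\psi(1/x)\sim M(\al)\overline F(x)$.

Conversely, suppose that $\psi$ is regularly varying with index $\al$. We have $\overline F(x)\leq C\psi(1/x)$. From any sequence $x\to+\infty$ we can thus extract a subsequence along which $\overline F(xy)/\psi(1/x)$ converges for all $y>0$, to a nonincreasing function $\ell(y)\leq Cy^{-\al}$. Dominated convergence in~\eqref{mellin} gives $\int_0^\infty k'(u)\ell(uy)\,du=y^{-\al}$. The bounded function $B(y)=y^\al\ell(y)-1/M(\al)$ then satisfies
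\[\forall y>0\qquad\int_0^\infty k'(u)\,u^{-\al}B(uy)\,du=0\,.\]
By Wiener's theorem, the translates of an integrable function whose Fourier transform has no zero span a dense subspace of $\mathrm L^1$. We apply it on the multiplicative group $]0,+\infty[$. Since $M$ has no zero on the line $\mathrm{Re}\,s=\al$, we get $B=0$ almost everywhere, hence everywhere because $\ell$ is monotone. Thus $\overline F(x)\sim\psi(1/x)/M(\al)$ and $\r\in\Dc_\al$.

Suppose now that $\al=4$, and set $a(x)=\E[X^4;|X|\leq x]/(12x^4)$. For $0<\eps<1$,
\[|\psi(1/x)-a(x)|\leq C\eps^2\min\big(\psi(1/x),a(x)\big)+C\,\overline F(\eps x)\,.\]
If $\r\in\Dc_4$, then $\overline F(x)=o(a(x))$ by Karamata's theorem. If $\psi$ is regularly varying with index $4$, then $\overline F(x)=o(\psi(1/x))$, because $16k(u)-k(2u)\geq c\,\ind_{\{|u|>1\}}$. In both cases $\psi(1/x)\sim a(x)$, and the equivalence follows.\qed

We shall use the following consequence of the convergence criterion for triangular arrays (see chapter~15 of~\cite{K}), applied to the vectors $(X_i/b_n,X_i^2/b_n^2)$.

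{\bf(A)} Suppose that, along some sequence, $b_n\to+\infty$ and $S_n/b_n$ converges in law under $\P$. There is then a symmetric L\'evy process $Y$, with Gaussian variance $\sigma^2$, L\'evy measure $\Lambda$ and quadratic variation $V$, such that $(S_{\lfloor tn\rfloor}/b_n,T_{\lfloor tn\rfloor}/b_n^2)$ converges in law to $(Y_t,V_t)$ for every $t>0$. For every $x>0$, the sequence $n\omega(1/(xb_n))$ is bounded. Moreover $n\overline F(xb_n)\to\overline\Lambda(x)=\Lambda(|z|>x)$ at the continuity points of $\overline\Lambda$.

{\bf The case $\al<2$.} By Karamata's theorem, $\omega(1/x)\leq C\overline F(x)$ for large $x$. Hence $\omega\leq C\psi$ and $(R_n)$ is uniformly integrable; this also holds for $\al=0$. For $\al>0$, we choose $b_n$ such that $n\overline F(b_n)\to1$. This sequence is regularly varying with index $1/\al$, and (A) holds with the stable process of the introduction. Since $V_1>0$ almost surely and $R_n=R(S_n/b_n,T_n/b_n^2)$, we have, for every bounded continuous function $\Phi$,
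\[\E\big[\Phi(S_n/b_n,T_n/b_n^2)\,R_n\big]\longrightarrow\E\big[\Phi(Y_1,V_1)\,R(Y_1,V_1)\big]\,,\]
and the limit is finite. This is the convergence to $\widehat\nu_\al$.

{\bf The case $\al\geq2$.} We have $\psi(h)=o(h^2v(h))$ as $h\to0$. Indeed, if $\al>2$, then $\psi(h)=o(h^2)$. If $\al=2$, this follows from proposition~\ref{tauber} and Karamata's estimate $x^2\overline F(x)=o(\E[X^2;|X|\leq x])$. By~\eqref{doubling} and~\eqref{elem}, the function $v$ is therefore slowly varying at $0$.

For large $n$, we define $\eta_n$ by $n\psi(\eta_n)=1$. Lemma~\ref{local} applies along the whole sequence, with $\Psi(u)=|u|^\al$. By Potter's bounds, there is $h_0>0$ such that, for $1\leq|u|\leq h_0/\eta_n$,
\[f_n(\eta_nu)\leq\varphi(\eta_nu)^{n-1}\sqrt{nv_n}\leq e^{-c|u|}\sqrt{nv_n}\,.\]
Since $Z_n\geq cw_n$ and $\mu_n(|\Theta_n|>h_0)\to0$, the sequence $\Theta_n/\eta_n$ is tight. The conclusion is then given by~\eqref{glob}, with $c_n=nv_n$ and $b_n=nv_n\eta_n$. The latter sequence is regularly varying with index $1-1/\al$. Theorem~\ref{direct} is proved.

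\section{Proof of theorem~\ref{converse}}

We rely on three more known results.

{\bf(B)} (Lemma~3 in section~VIII.8 of~\cite{Fe}.) Let $U$ be monotone, $x_j\to+\infty$ and $a_{j+1}/a_j\to1$. Suppose that $a_jU(x_jx)$ converges on a dense set of $x>0$, to a limit which is finite and positive on some interval. Then $U$ is regularly varying, and the limit is a multiple of the corresponding power of $x$.

{\bf(C)} (Corollary~8.9 of~\cite{S}.) If $\xi$ is a L\'evy process in $\R^2$ and $\Phi$ is bounded, continuous and vanishes near $0$, then $t^{-1}\E\,\Phi(\xi_t)$ converges, as $t\to0$, to the integral of $\Phi$ against the L\'evy measure.

{\bf(D)} (Chistyakov and G\"otze~\cite{CGo}.) For symmetric $\r$, the sequence $W_n$ converges in law under $\P$ if and only if $\r$ is in the domain of attraction of the Gaussian law or $\r\in\Dc_\al$ for some $\al\in[0,2[$. In the first case the limit is standard Gaussian. For $\al=0$, it is $(\delta_{-1}+\delta_1)/2$.

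The condition in (a) is sufficient: this follows from theorem~\ref{direct} if $\al>0$, and from (D) and the uniform integrability of $(R_n)$ if $\al=0$. For the other assertions, we distinguish two cases according to the behaviour of $(Z_n)$. In both cases we shall use the identity
\begin{equation}\label{ward}
\mu_n\Big[(W_n^2-1)\,e^{-W_n^2/2}\Big]=\frac1{Z_n}\,\E\big[W_n^2-1\,;\,T_n>0\big]=0\,,
\end{equation}
which is obtained by averaging over the signs of the spins.

\subsection{The sequence $(Z_n)$ is unbounded}

There are then infinitely many records, and proposition~\ref{regular} applies to any sequence of records going to infinity.

{\bf Identification of the limit.} Suppose that $S_n/b_n$ or $W_n/d_n$ converges in law to $\nu\neq\delta_0$. We apply proposition~\ref{regular} to the records, with $m=\lfloor tn\rfloor$. By the convergence of types, $\pi_t$ is a dilate of $\nu$ for every $t>0$. Hence there is a unique $\lambda(t)>0$ such that $t\Psi(u)-\Psi(\lambda(t)u)$ does not depend on $u\neq0$. Setting $\kappa=\Psi(0+)\geq0$ and letting $u\to0$, we find
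\[t\,(\Psi(u)-\kappa)=\Psi(\lambda(t)u)-\kappa\,.\]
The function $\lambda$ is multiplicative. Since $\Psi$ is nondecreasing and not constant on $]0,+\infty[$, we have $\lambda(t)>1$ for $t>1$. Thus $\lambda(t)=t^{1/\al}$ for some $\al>0$, and
\begin{equation}\label{power}
\Psi(u)=\kappa+a|u|^\al\,,\qquad a>0\,.
\end{equation}
The bound $\Psi(u)=O(1+u^4)$ gives $\al\leq4$. By~\eqref{glob} and the definition of a record,
\begin{equation}\label{record}
\forall t\in\,]0,1]\qquad t^{1/2-1/\al}\,e^{(1-t)\kappa}=\lim\frac{Z_{\lfloor tn\rfloor}}{Z_n}\leq1\,.
\end{equation}
Letting $t\to0$, we get $\al\geq2$. Therefore $\nu$ is a dilate of $\nu_\al$, with $2\leq\al\leq4$.

{\bf The domain of attraction.} Suppose that $W_n/d_n$ converges in law to $\nu_\al$, with $2\leq\al\leq4$. We prove that $\r\in\Dc_\al$. The point is to extend~\eqref{power} from the records to all the integers, and to show that $\kappa=0$. We follow the quantity
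\[q_n=\ln\left(\frac{d_n}{\sqrt{2\pi}\,Z_n}\int_\R e^{-|s|^\al}ds\right)\,.\]

{\it Step 1: $d_n$ and $Z_n$ tend to infinity.} Suppose that $d_n\to d<+\infty$ along a subsequence. Identity~\eqref{ward} excludes $d=0$. If $d>0$, it gives, after an integration by parts,
\[0=\int_\R(x^2-1)\,e^{-x^2/2}e^{-|x/d|^\al}dx=-\al\int_\R|x/d|^\al\,e^{-x^2/2}e^{-|x/d|^\al}dx\,,\]
which is absurd. Thus $d_n\to+\infty$ and $\P(T_n>0)/Z_n=\mu_n[e^{-W_n^2/2}]\to0$. In particular, if $U_n=\Theta_n\sqrt{T_n}=W_n+G$, then $U_n/d_n$ converges in law to $\nu_\al$.

{\it Step 2: $n\psi(\Theta_n)$ is tight along any sequence on which $q_n$ is bounded from above.} Let $K,L>0$ and, for large $n$, let $h_n>0$ be defined by $n\psi(h_n)=K$. For $|h|>h_n$ we have $\prod_ig(hX_i)\leq\prod_ig(h_nX_i)$. Integrating first over $h$ in~\eqref{HS}, we obtain
\[\mu_n\big(n\psi(\Theta_n)>K\,,\ |U_n|\leq Ld_n\big)\leq\frac{2Ld_n\,\varphi(h_n)^n}{\sqrt{2\pi}\,Z_n}\leq CL\,e^{q_n-K}\,.\]
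We conclude by choosing $L$, then $K$, large.

{\it Step 3: the evolution of $q_n$.} Consider a sequence along which $n\psi(\Theta_n)$ is tight, and the subsequence given by proposition~\ref{regular}. Since $\pi_1$ is a dilate of $\nu_\al$, the function $\Psi$ has the form~\eqref{power}. If $m\geq n$ and $m/n\to t$, then~\eqref{glob} gives
\[d_m\sim\sqrt t\,w_n(ta)^{-1/\al}\,,\qquad\sqrt{2\pi}\,Z_m\sim\sqrt t\,w_n(ta)^{-1/\al}e^{-t\kappa}\int_\R e^{-|s|^\al}ds\,,\]
so that
\begin{equation}\label{flow}
q_m\longrightarrow t\kappa\,.
\end{equation}
Along the records, we have in addition $\kappa\leq1/2-1/\al\leq1/4$, by letting $t\to1$ in~\eqref{record}. Hence $q_N\leq1/2$ for every large record $N$.

{\it Step 4: $q_n-q_{n+1}$ is bounded from above.} Since $T_{n+1}\geq T_n$, formula~\eqref{HS} implies that
\[Z_{n+1}\,\mu_{n+1}\big(|U_{n+1}|>d_n\big)\geq Z_n\,\mu_n\big[\varphi(\Theta_n)\,;\,|U_n|>d_n\big]\,.\]
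By~\eqref{small}, we get $\liminf\mu_{n+1}(|U_{n+1}|>d_n)>0$. As $U_{n+1}/d_{n+1}$ is tight, $d_n/d_{n+1}$ is bounded. It remains to recall that $Z_{n+1}/Z_n\to1$.

{\it Step 5: conclusion.} Suppose that $q_n\geq1$ infinitely often. For a large record $N$, let $n$ be the last integer before $N$ such that $q_n\geq1$. Then $n\to+\infty$ with $N$ and, by step~4, $q_n$ is bounded along this sequence. Let $m=\min(2n,N)$. By steps~2 and~3, after an extraction,
\[q_n\to\kappa\geq1\,,\qquad m/n\to t\in[1,2]\,,\qquad q_m\to t\kappa\,.\]
If $m=N$ infinitely often, then $t\kappa\leq1/2$. Otherwise $t=2$, and $2\kappa\leq1$ by the choice of $n$. Both are impossible.

Thus $q_n<1$ for all large $n$, and step~3 applies to every sequence of integers. By~\eqref{flow}, we have $t\kappa\leq1$ for all $t\geq1$, so that $\kappa=0$. The constant $a$ in~\eqref{power} does not depend on the subsequence, because the median of $|u|$ under $\pi_1$ is $1$. Therefore $n\psi(\eta_nu)\to a|u|^\al$ along the whole sequence. By (B), $\psi$ is regularly varying with index $\al$, and $\r\in\Dc_\al$ by proposition~\ref{tauber}. This proves (a) in the present case.

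{\bf The temperature.} Suppose that $S_n/b_n$ converges in law to a dilate of $\nu_\al$ and that $T_n/c_n$ converges in law to a limit other than $\delta_0$. By~\eqref{glob} along the records, this limit is a constant, which must be positive. Hence $W_n\sqrt{c_n}/b_n$ converges in law to a dilate of $\nu_\al$, and $\r\in\Dc_\al$.

If $\r$ has a finite variance, this argument applies with $c_n=n$. Indeed, let $\eps_n\to0$ be such that $\mu_n(|\Theta_n|>\eps_n)\to0$. For small $h$, the law of $|X_1|$ under $\P_h$ is at most twice its law under $\P$, and $\E_hX_1^2\to\E X^2$ as $h\to0$. By uniform integrability, $T_n/n\to\E X^2$ in $\mathrm L^1(\P_h)$, uniformly in $|h|\leq\eps_n$. As in the proof of lemma~\ref{local}, it follows that $T_n/n\to\E X^2$ in $\mu_n$-probability.

\subsection{The sequence $(Z_n)$ is bounded}

{\bf The self-normalized magnetization.} Suppose that $W_n/d_n$ converges in law to $\nu\neq\delta_0$. By~\eqref{UI}, $W_n$ is tight under $\mu_n$, so $(d_n)$ is bounded. By~\eqref{ward}, its limit points are zeros of
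\[d\longmapsto\int_\R(d^2s^2-1)\,e^{-d^2s^2/2}\,d\nu(s)\,.\]
This function is continuous on $[0,+\infty[$, analytic on $]0,+\infty[$ and equal to $-1$ at $0$. The limit points are thus positive and finite in number. Under $\P$, we have $W_{n+1}-W_n\to0$ in probability. Since $(R_n)$ is uniformly integrable, the L\'evy distance between the law of $W_n$ under $\mu_n$ and that of $W_{n+1}$ under $\mu_{n+1}$ tends to $0$. Hence $d_{n+1}/d_n\to1$, and $(d_n)$ converges.

It follows that $W_n$ converges in law under $\mu_n$. It also converges under $\P$, since $e^{-x^2/2}$ is bounded and continuous. The limit under $\P$ is not standard Gaussian, otherwise Fatou's lemma would give $Z_n\to+\infty$. By (D), $\r\in\Dc_\al$ for some $\al\in[0,2[$. This completes the proof of (a).

{\bf The magnetization.} Suppose that $S_n/b_n$ converges in law to $\nu\neq\delta_0$. For $x>0$ we have $\P(|S_n|>x)\leq Z_n\,\mu_n(|S_n|>x)$. Thus $S_n/b_n$ is tight under $\P$, which forces $b_n\to+\infty$. From any sequence of integers, we extract a subsequence along which (A) holds and, for every integer $j\geq1$, $Z_{\lfloor n/j\rfloor}$ converges to some $\zeta_j$. We shall identify the process $Y$ by looking at small times.

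Let $J_t$ be the measure on $\R\setminus\{0\}$ defined by $J_t(A)=\E[R(Y_t,V_t);Y_t\in A]$. Let $\Phi\geq0$ be a bounded continuous function on $\R$ which vanishes near $0$. Let $\chi$ be continuous and nonincreasing, equal to $1$ on $[0,1]$ and to $0$ on $[2,+\infty[$. For $L\geq1$, the function
\[\Phi_L(s,\tau)=\Phi(s)\,R(s,\tau)\,\chi\left(\frac{s^2}{L^2\tau}\right)\,,\]
extended by $0$ for $\tau\leq0$, is bounded and continuous on $\R^2$ and vanishes near the origin. Let $m=\lfloor tn\rfloor$. By the second inequality in~\eqref{UI} and by (A), for large $n$,
\[0\leq\E\big[\Phi(S_m/b_n)R_m\big]-\E\,\Phi_L(S_m/b_n,T_m/b_n^2)\leq C_\Phi\,t/L\,,\]
where $C_\Phi$ depends neither on $t$ nor on $L$. Letting $n$, then $L$, go to infinity, we obtain
\begin{equation}\label{Jt}
\E\big[\Phi(S_m/b_n)R_m\big]\to\int\Phi\,dJ_t\,,\qquad0\leq\int\Phi\,dJ_t-\E\,\Phi_L(Y_t,V_t)\leq\frac{C_\Phi\,t}L\,.
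\end{equation}
The L\'evy measure of $(Y,V)$ is the image of $\Lambda$ by $z\mapsto(z,z^2)$, and $\Phi_L(z,z^2)=\sqrt e\,\Phi(z)$. We deduce from (C) that
\begin{equation}\label{smalltime}
\lim_{t\to0}\ \frac1t\int\Phi\,dJ_t=\sqrt e\int\Phi\,d\Lambda\,.
\end{equation}

We take now $t=1/j$. By~\eqref{Jt}, the law of $S_m/b_n$ under $\mu_m$ converges to a probability whose restriction to $\R\setminus\{0\}$ is $J_{1/j}/\zeta_j$. For $j=1$ this probability is $\nu$, so $Y$ is not identically zero, and $J_{1/j}\neq0$ for all $j$. Let $\overline\nu(x)=\nu(|s|>x)$. By the convergence of types, there exist $\lambda_j>0$ such that $J_{1/j}(|s|>x)=\zeta_j\,\overline\nu(\lambda_jx)$ for all $x>0$. Thus~\eqref{smalltime} yields
\begin{equation}\label{feller}
\lim_{j\to+\infty}j\,\zeta_j\,\overline\nu(\lambda_jx)=\sqrt e\ \overline\Lambda(x)
\end{equation}
at the continuity points of $\overline\Lambda$.

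Let us check the hypotheses of (B). The $\zeta_j$ are bounded away from $0$, so $\overline\nu(\lambda_jx)\to0$ for every $x>0$, and $\lambda_j\to+\infty$. By~\eqref{tail}, $\mu_n[n\psi(\Theta_n)]$ is bounded, so that~\eqref{compZ} gives
\[1-C\,\frac{m'-m}{m}\leq\frac{Z_{m'}}{Z_m}\leq\frac{m'}{m}\qquad\text{for all }m\leq m'\,.\]
Hence $\zeta_{j+1}/\zeta_j\to1$. Finally, Fatou's lemma gives $\E\,R(Y_t,V_t)\leq\sup_nZ_n$ for all $t$. If $\sigma$ were positive, $(Y_t/\sqrt t,V_t/t)$ would converge in law to $(\sigma G,\sigma^2)$ as $t\to0$, and $e^{G^2/2}$ would be integrable. Therefore $\sigma=0$ and $\Lambda\neq0$.

By (B) and~\eqref{feller}, $\overline\nu$ is regularly varying with some index $-\al$, and $\overline\Lambda(x)=ax^{-\al}$ with $a>0$. As $\Lambda$ is a L\'evy measure, we have $0<\al<2$. The process $Y$ is thus stable, and the argument of section~3 shows that $\nu$ is the image of $\nu_\al$ by $s\mapsto a^{1/\al}s$. Both $\al$ and $a$ are determined by $\nu$, so they do not depend on the subsequence. Consequently $n\overline F(xb_n)\to ax^{-\al}$ along the whole sequence, and $\r\in\Dc_\al$ by (B).

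Applied to a measure of $\Dc_\al$ with $0<\al<2$, this argument also shows that the tail of $\nu_\al$ is regularly varying with index $-\al$. Hence no two of the laws $\nu_\al$, $0<\al\leq4$, are dilates of each other, and the index in (b) is smaller than $2$ exactly when $(Z_n)$ is bounded. Theorem~\ref{converse} is proved.

\section{Proof of theorem~\ref{gap}}

We condition on the moduli $|X_1|,\dots,|X_n|$. On the event $\{T_n>0\}$, we set
\[Q_n=\sum_{i=1}^nX_i^4\,,\qquad D_n=\frac{\sqrt{T_n}}{Q_n^{1/4}}\in[1,n^{1/4}]\,,\qquad g_n(u)=\prod_{i=1}^ng\left(\frac{uX_i}{Q_n^{1/4}}\right)\,.\]
The numbers $X_i^4/Q_n$ have sum $1$, so that
\begin{equation}\label{gn}
e^{-Cu^4}\leq g_n(u)\leq e^{-c(u^4\wedge u^2)}\,.
\end{equation}
By~\eqref{HS}, the law of the moduli under $\mu_n$ has a density with respect to their law under $\P$ which lies between $cD_n/Z_n$ and $CD_n/Z_n$ on $\{T_n>0\}$. Given the moduli, $\Theta_nQ_n^{1/4}$ has a density proportional to $g_n$. Thus
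\begin{equation}\label{repr}
S_n=\frac{T_n}{Q_n^{1/4}}\left(\Theta_nQ_n^{1/4}-\frac G{D_n}\right)\,,
\end{equation}
where the second factor is tight.

{\bf Proof of (a).} By H\"older's inequality, for every $L>0$,
\begin{equation}\label{holder}
\frac{T_n}{n^{3/4}Q_n^{1/4}}\leq L^2\left(\frac n{Q_n}\right)^{1/4}+\left(\frac1n\sum_{i=1}^n|X_i|^{4/3}\ind_{\{|X_i|>L\}}\right)^{3/4}.
\end{equation}
Since $\E X^4=+\infty$, the probability $\P(Q_n\leq Kn)$ decays exponentially for every $K$. As $D_n\leq n^{1/4}$, we have $Q_n/n\to+\infty$ in $\mu_n$-probability. Next, we use $\sqrt{T_n}\leq\sqrt{T_{n-1}}+|X_n|$ in~\eqref{HS}. Since $g\leq1$ and $\int_\R g=\sqrt{2\pi e}$, we obtain, for every $\Phi\geq0$,
\[\mu_n\big[\Phi(|X_n|)\big]\leq\frac{Z_{n-1}+\sqrt e}{Z_n}\ \E\,\Phi(|X|)\leq C\,\E\,\Phi(|X|)\,.\]
The average in~\eqref{holder} has therefore an expectation at most $C\,\E[|X|^{4/3};|X|>L]$ under $\mu_n$. Letting $n$, then $L$, go to infinity, we conclude with~\eqref{repr}.\qed

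{\bf Proof of (b).} The assertion on the moments follows from $\E|X|^r=\sum_jp_j^{1-3r/4}$. We shall prove that, in $\mu_n$-probability,
\begin{equation}\label{goal}
\frac{T_n}{n^{3/4}Q_n^{1/4}}\to1\,,\qquad\frac{\max_iX_i^4}{Q_n}\to0\,.
\end{equation}
The second limit implies that $g_n(u)\to e^{-u^4/12}$ and that $D_n^4\geq Q_n/\max_iX_i^4\to+\infty$. The result will then follow from~\eqref{gn} and~\eqref{repr}.

Let $N_j$ be the number of spins of modulus $z_j$ and let $J$ be the largest $j$ such that $N_j\geq1$. We set
\[\ell_j=np_j\,,\qquad N_j'=\sum_{i<j}N_i\,\frac{z_i^2}{z_j^2}\,,\qquad\theta_j=\sum_{i<j}\left(\frac{p_j}{p_i}\right)^{1/2}\,,\qquad B_j=\{J\leq j\}\,.\]
Then $\theta_j\to0$ and $\E N_j'=\theta_j\ell_j$. On the event $\{J=j\}$,
\begin{equation}\label{level}
T_n=z_j^2(N_j+N_j')\,,\qquad z_j^4N_j\leq Q_n\leq z_j^4(N_j+N_j')\,.
\end{equation}
Under $\P(\,\cdot\,|B_j)$, the variable $N_j$ is binomial with mean $\ell_j/(p_1+\dots+p_j)$, and the expectation of $N_j'$ given $N_j$ is at most $\theta_j\ell_j/p_1$. We fix $\eps\in\,]0,1/2[$ and we define
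\[A_j=B_j\cap\big\{|N_j-\ell_j|\leq\eps\ell_j\,,\ N_j'\leq\eps\ell_j\big\}\subset\{J=j\}\,.\]
By the inequalities of Chebyshev and Markov, there exist $j_0\geq2$ and $K\geq1/\eps$, independent of $n$, such that $\P(A_j|B_j)\geq1-\eps$ whenever $j\geq j_0$ and $\ell_j\geq K$. We call such an index $j$ admissible. On $A_j$ we have $D_n^4\geq\ell_j/2$, hence, for admissible $j$,
\begin{equation}\label{lower}
\E[D_n;A_j]\geq c\,\ell_j^{1/4}\,\P(B_j)\geq c\,\ell_j^{1/4}e^{-C\ell_{j+1}}\,.
\end{equation}
Here and below, $c$ and $C$ do not depend on $\eps$. On $\{J=j\}$ we have $D_n^2\leq(N_j+N_j')/\sqrt{N_j}$. Since $\E[(N_j+1)^{-1}|B_j]\leq1/\ell_j$, we get $\E[D_n^2\ind_{\{J=j\}}|B_j]\leq C\sqrt{\ell_j}$. By the Cauchy-Schwarz inequality and~\eqref{lower}, for admissible $j$,
\begin{equation}\label{badj}
\E\big[D_n\,;\,\{J=j\}\setminus A_j\big]\leq C\sqrt\eps\ \E[D_n;A_j]\,.
\end{equation}

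We turn to the other indices. We have $\E[D_n;J<j_0]\leq n^{1/4}\P(B_{j_0})\to0$. On $\{J=j\}$ we also have $D_n\leq N_j+N_j'$, so that
\[\E[D_n\,;\,\ell_J<K]\leq\sum_{j:\,\ell_j<K}(1+\theta_j)\,\ell_j\leq CK\,.\]
This is negligible because $Z_n\to+\infty$. Indeed, let $L\geq K$ and let $j$ be the last index such that $\ell_j\geq L$. It goes to infinity with $n$. Applying~\eqref{lower}, and separating the cases $\ell_{j+1}\leq1$ and $1<\ell_{j+1}<L$, we find
\[Z_n\geq c\,\min\Big(L^{1/4},\,(p_j/p_{j+1})^{1/4}e^{-CL}\Big)\,.\]
Thus $\liminf Z_n\geq cL^{1/4}$, and $L$ is arbitrarily large.

Summing~\eqref{badj} over the admissible indices, we conclude that the union of the corresponding events $A_j$ has $\mu_n$-probability at least $1-C\sqrt\eps-o(1)$. On such an event, \eqref{level} gives
\[\frac{T_n}{Q_n^{1/4}}=z_j\,\ell_j^{3/4}\big(1+O(\eps)\big)=n^{3/4}\big(1+O(\eps)\big)\,,\qquad\frac{\max_iX_i^4}{Q_n}\leq\frac1{N_j}\leq2\eps\,.\]
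Letting $\eps\to0$, we obtain~\eqref{goal}.\qed

\end{document}
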